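# THE L₁-ERROR OF THE GRENANDER ESTIMATOR: A SHORT PROOF BY A CHANGE OF TIME

Claude

*Autonomous unpublished manuscript*

A short proof is given of Groeneboom's central limit theorem for the $L_1$-distance between a decreasing density $f$ on a bounded interval and its maximum likelihood estimator. A change of time couples the estimator with a single stationary process. As in the original statement, $f''$ is bounded and continuous, and $f'\neq0$ inside the interval. These assumptions suffice if the distance is centered at its mean. For the explicit centering we also assume that $f''/f'$ grows at most like the inverse distance to the end points. This allows $f$ and $f'$ to vanish there to finite order. We show that the explicit centering can fail if no condition is imposed at the end points.

MATHEMATICS SUBJECT CLASSIFICATION: Primary: 62E20, 62G07. Secondary: 60F05, 60J65.

KEY WORDS & PHRASES: Grenander estimator, concave majorant, $L_1$-distance, Brownian motion with parabolic drift, time change.

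## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a decreasing density $f$ on $[0,B]$, with distribution function $F$ and empirical distribution function $F_n$. By Grenander (1956), the maximum likelihood estimator $f_n$ of $f$ is the left derivative of the least concave majorant $\hat F_n$ of $F_n$. We assume throughout:

**(A)** $f$ has a bounded continuous second derivative on $(0,B)$, and $f'(t)\ne0$ for $t\in(0,B)$.

Let $W$ be two-sided Brownian motion with $W(0)=0$, and let $V(a)$ be the largest maximizer of $s\mapsto W(s)-(s-a)^2$. Theorem 3.1 of Groeneboom (1985) asserts, with a sketch of proof, that

$$n^{1/6}\{n^{1/3}\|f_n-f\|_1-C\}\xrightarrow{\mathcal L}N(0,\sigma^2),\tag{1.1}$$

where

$$C=C(f)=2E|V(0)|\int_0^B|\tfrac12f'(t)f(t)|^{1/3}dt,\qquad \sigma^2=8\int_0^\infty\operatorname{Cov}(|V(0)|,|V(a)-a|)\,da.$$

The first complete proof is in Groeneboom, Hooghiemstra & Lopuhaä (1999), and Kulikov & Lopuhaä (2005) extended it to $L_p$-distances. The simplest proof known to us is that of Durot (2007). It builds on Durot (2002), and also covers other models and somewhat less smooth functions. For densities, these proofs assume $\inf f>0$ and $\inf|f'|>0$.

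We prove (1.1) under a weaker condition at the end points. With $d(t)=\min(t,B-t)$, it reads:

**(E)** $\displaystyle\sup_{0<t<B}d(t)\,|f''(t)/f'(t)|<\infty$.

This holds if $\inf|f'|>0$. It also holds if $f$ is smooth up to the end points and $f'$ has zeros of finite order there. For example, the densities $2(1-t)$ and $\frac32(1-t^2)$ on $[0,1]$ are covered.

In Section 2 we change time so that the error of $f_n$ becomes, up to a known factor and a negligible remainder, one stationary process that does not depend on $f$. In Section 3 we deduce (1.1). Apart from textbook facts, these two sections use only the embedding of Komlós et al (1975).

Section 4 is not needed for this proof. It shows that (1.1) is false under (A) alone, so the original statement does require an extra condition. It also shows that, under (A) alone, (1.1) holds with $C$ replaced by $n^{1/3}E\|f_n-f\|_1$.

## 2. A STRONG FORM OF PRAKASA RAO'S RESULT

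Prakasa Rao (1969) showed that $f_n(t)-f(t)$, suitably scaled, tends in law to $2V(0)$. We construct the limiting variables for all $t$ simultaneously.

The process $V$ is nondecreasing. The process $V(a)-a$ is stationary, since it maximizes $r\mapsto W(a+r)-W(a)-r^2$. If $|V(0)|\ge r$, then $W(s)\ge s^2\ge\frac12r^2+\frac12r|s|$ at $s=V(0)$. The formula for the probability that Brownian motion crosses a line therefore gives

$$P\{|V(0)|\ge r\}\le2e^{-r^3/2}.\tag{2.1}$$

Put $Q_x(s)=W(s)-s^2-xs$. This process is maximal at $V_x=V(-x/2)$. For $p<q$, the difference $\sup_{s\ge q}Q_x-\sup_{s\le p}Q_x$ is the sum of $W(q)-W(p)$ and a variable independent of it. Bounding the normal density, we get

$$P\Big\{\Big|\sup_{s\ge q}Q_x(s)-\sup_{s\le p}Q_x(s)\Big|\le\delta\Big\}\le\frac{\delta}{\sqrt{q-p}}.\tag{2.2}$$

In particular $Q_0$ has almost surely a unique maximizer, so the law of $V(0)$ is symmetric. Also $V(0)\ne0$ almost surely, because $Q_0$ takes positive values.

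Define $Z(s)=2(s-\inf\{a:V(a)>s\})$. Then, for $x\neq Z(s)$,

$$Z(s)>x\iff V(s-x/2)>s.\tag{2.3}$$

The process $Z$ is stationary, since $Z(s)$ is a fixed function of $W(s+\cdot)-W(s)$. By (2.3), $Z(0)$ has the law of $2V(0)$.

We now construct $W$ from the sample. By Komlós et al (1975), for each $n$ the sample and a Brownian bridge $\beta$ can be defined on one probability space so that

$$\sup|F_n-F-n^{-1/2}\beta\circ F|=O_p(n^{-1}\log n).$$

Let $\xi$ be an independent standard normal variable, and put

$$M=\beta\circ F+\xi F,\qquad \kappa=1+n^{-1/2}\xi.$$

Then $M$ is a Brownian motion run with the clock $F$. Multiplying the embedding by $\kappa$ gives

$$\sup|\kappa F_n-F-n^{-1/2}M|=O_p(n^{-1}\log n).\tag{2.4}$$

The local horizontal and vertical scales are the functions

$$h=\Big(\frac{4f}{nf'^2}\Big)^{1/3},\qquad \lambda=\Big(\frac{f|f'|}{2n}\Big)^{1/3}=\tfrac12|f'|h=\Big(\frac f{nh}\Big)^{1/2}.\tag{2.5}$$

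Define the new time $\phi$ and the process $W$ by

$$\phi(t)=\int_{B/2}^t\frac{du}{h(u)},\qquad W(\phi(t))=\int_{B/2}^t\frac{dM(u)}{\sqrt{f(u)h(u)}}.\tag{2.6}$$

The Wiener integral has independent centered normal increments, whose variances are the increments of $\phi$. So $W$ is a Brownian motion on the range of $\phi$. We extend it to $\mathbb R$ with independent increments, and define $V$ and $Z$ from this $W$.

**THEOREM 2.1.** *Assume (A). Let $I$ be a compact subinterval of $(0,B)$, or let $I=(0,B)$ and assume (E) as well. Then*

$$\int_I\big|\kappa f_n(t)-f(t)-\lambda(t)Z(\phi(t))\big|\,dt=o_p(n^{-1/2}).$$

**Proof.** Denote the integrand by $\Delta(t)$, and put $L=\log n$ and $\rho=h/d$. We take $n$ large. The constants implied by $\lesssim$ and $O$ depend only on $f$ and $I$.

For $t\in I$ and $|u-t|\le d(t)/2$ we have

$$|f''(u)/f'(u)|+|f'(u)/f(u)|\lesssim1/d(t).\tag{2.7}$$

For compact $I$ this is clear. Under (E) the bound on the first term is immediate. Moreover $|f'|$ then varies by a bounded factor on $[u,u+d(u)/2]$, so $f(u)\gtrsim d(u)|f'(u)|$, which bounds the second term.

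By (2.7), $\lambda/f\lesssim\rho$ on $I$, and each of $f$, $f'$, $h$ changes by a factor $1+O(|u-t|/d(t))$ between $t$ and $u$.

*Step 1: a rough bound.* Let $\Omega_n$ be the event that $\kappa>0$, that the supremum in (2.4) is at most $L^2/n$, and that

$$|M(w)-M(u)|\le L\{F(w)-F(u)+1/n\}^{1/2}\quad\text{for all }u<w.$$

By (2.4) and Lévy's modulus of continuity, $P(\Omega_n)\to1$. Since $L\sqrt{p/n}\le\varepsilon p+L^2/(4\varepsilon n)$, we have on $\Omega_n$, for all $u<w$ and $0<\varepsilon\le1$,

$$|\kappa F_n(w)-\kappa F_n(u)-F(w)+F(u)|\le\varepsilon\{F(w)-F(u)\}+\frac{4L^2}{\varepsilon n}.\tag{2.8}$$

Let $0<r<d(u)$, and let $w_1<u\le w_2$ be the ends of the linear piece of $\hat F_n$ containing $u$. The chord of $F_n$ over $[w_1,u+r]$ has slope at most $f_n(u)$. The chord over $[u-r,w_2]$ has slope at least $f_n(u)$. Applying (2.8) to these chords gives

$$(1-\varepsilon)f(u+r)-\frac{4L^2}{\varepsilon nr}\le\kappa f_n(u)\le(1+\varepsilon)f(u-r)+\frac{4L^2}{\varepsilon nr}.\tag{2.9}$$

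*Step 2: the local comparison.* Fix $t\in I$ with $\rho(t)\le L^{-4}$, and work on $\Omega_n$. Functions written without an argument are now evaluated at $t$. By shifting the origin of $W$ we may suppose that $\phi(t)=0$. Put

$$R=L^3,\qquad J=[t-Rh,t+Rh],\qquad Y=(\kappa f_n(t)-f)/\lambda,$$

so that $\Delta(t)=\lambda|Y-Z(0)|$.

Taking $r=h$ and $\varepsilon=\lambda/f$ in (2.9) gives $|\kappa f_n(u)-f(u)|\lesssim L^2\lambda$ for $u\in J$. In particular $|Y|\le R$. Since $f(t\pm Rh)=f\mp(2+o(1))R\lambda$, it also follows that

$$\kappa f_n(t+Rh)<f+x\lambda<\kappa f_n(t-Rh)\qquad\text{for }|x|\le R.$$

For such $x$, let $U_x$ maximize $\kappa F_n(u)-(f+x\lambda)u$ over $[0,B]$. It also maximizes the concave function $\kappa\hat F_n(u)-(f+x\lambda)u$. Hence

$$U_x\in J,\qquad U_x\ge t\ \text{ if }Y>x,\qquad U_x\le t\ \text{ if }Y<x.\tag{2.10}$$

For $u\in J$ and $s=\phi(u)$ we have $u-t=hs(1+O(R\rho))$. So $\phi(J)$ contains $[-\frac34R,\frac34R]$ and is contained in $[-2R,2R]$. Taylor's formula and (2.4)–(2.6) give

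$$\frac{\kappa F_n(u)-\kappa F_n(t)-(f+x\lambda)(u-t)}{\lambda h}=Q_x(s)+N(s)+O(R^3\rho),\tag{2.11}$$

where $N(s)=\{M(u)-M(t)\}/\sqrt{fh}-W(s)$. Here the embedding error contributes at most $2L^2/(n\lambda h)=2L^2\lambda/f\lesssim L^2\rho$.

By (2.6), $N$ is the integral with respect to $W$ of a deterministic function of size $O(R\rho)$. Its variance is thus $O(R^3\rho^2)$ on $\phi(J)$. By the reflection principle, $\sup_{\phi(J)}|N|\le R^3\rho$ outside an event of probability $O(e^{-R})$. By (2.1), $V_x\in\phi(J)$ outside another such event. Off these two events, (2.11) shows that $\phi(U_x)$ nearly maximizes $Q_x$:

$$Q_x(\phi(U_x))\ge Q_x(V_x)-\delta,$$

where $\delta$ is a constant multiple of $R^3\rho$.

Suppose that $x$ lies strictly between $Y$ and $Z(0)$. By (2.3) and (2.10), one of $V_x$ and $\phi(U_x)$ is then $\le0$ and the other is $\ge0$. So, for any $\eta>0$, either $|V_x|\le\eta$, or the two points are separated by one of the intervals $(0,\eta)$ and $(-\eta,0)$. In the latter case the suprema of $Q_x$ on the two sides of that interval differ by at most $\delta$. Therefore (2.2) yields

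$$P\{\Omega_n,\ x\text{ strictly between }Y\text{ and }Z(0)\}\le P\{|V(0)-x/2|\le\eta\}+2\delta/\sqrt\eta+O(e^{-R}).$$

Integrate over $|x|\le R$. The first term on the right contributes at most $4\eta$. Taking $\eta=\delta^{2/3}$, and using $|Y|\le R$, we obtain

$$E\,1_{\Omega_n}|Y-Z(0)|\lesssim R\delta^{2/3}+Re^{-R}+E(|Z(0)|-R)_+\lesssim L^9\rho^{2/3}+n^{-1}.$$

By (2.5), $\lambda\lesssim(n\rho d)^{-1/2}$ and $\lambda\lesssim n^{-1/3}$. Hence

$$\sqrt n\,E\,1_{\Omega_n}\Delta(t)\lesssim L^9\min(1,\rho)^{1/6}d^{-1/2}+n^{-5/6}.\tag{2.12}$$

If $I$ is compact, then $\rho\lesssim n^{-1/3}$ throughout $I$, and the theorem follows from Markov's inequality.

*Step 3: the end points.* Let $I=(0,B)$. If $\rho>L^{-4}$ and $d\ge1/n$, take $u=t$, $r=d/2$ and $\varepsilon=(nd)^{-1/2}$ in (2.9). Since $d|f'|=2\lambda/\rho$, this gives

$$E\,1_{\Omega_n}\Delta(t)\lesssim\lambda/\rho+L^2(nd)^{-1/2}+\lambda\lesssim L^6(nd)^{-1/2}.$$

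So (2.12) holds whenever $d\ge1/n$.

Integrating (E) shows that $|f'|$ is bounded below by a constant times a power of $d$. For sufficiently small $\theta>0$ we therefore have

$$\min(1,\rho)^{1/6}\le\rho^\theta\lesssim n^{-\theta/3}d^{-1/4}.$$

The integral over $(0,B)$ of the right-hand side of (2.12) thus tends to zero.

Finally, on $\Omega_n$, (2.8) bounds $\kappa F_n(u)$ by the linear function $2f(0+)u+4L^2/n$, which then also bounds $\kappa\hat F_n(u)$. Since $f_n$ decreases,

$$\int_{\{d<1/n\}}\kappa f_n\le2\kappa\hat F_n(1/n)\lesssim L^2/n.$$

The other two terms of $\Delta$ contribute $O_p(1/n)$ on this set. $\square$

**Remark 2.1.** The passage from slopes to maximizers in (2.10), and its combination with the embedding, come from Groeneboom (1985). The comparison with an exactly parabolic drift is due to Durot (2002); the elementary bound (2.2) takes the place of her Proposition 1. For the supremum distance, Durot, Kulikov & Lopuhaä (2012) compare the inverse of $f_n$ with separate copies of $V(a)-a$ on short blocks. With (2.6), one copy serves for the whole interval.

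## 3. THE LIMITING DISTRIBUTION OF THE L₁-DISTANCE

For a set $I$, write $S_I=\int_I|f_n-f|$.

**THEOREM 3.1.** *Under (A) and (E), relation (1.1) holds. More generally, under the assumptions of Theorem 2.1,*

$$\sqrt n\Big\{S_I-2E|V(0)|\int_I\lambda\Big\}\xrightarrow{\mathcal L}N\Big(0,\ \sigma^2\int_If\Big).\tag{3.1}$$

After Theorem 2.1, we only need a statement about the stationary process $Z$.

**LEMMA 3.1.** *Let $v\in L_1(\mathbb R)\cap L_2(\mathbb R)$ and $v_T(s)=T^{-1/2}v(s/T)$. As $T\to\infty$,*

$$\int v_T(s)\{|Z(s)|-E|Z(0)|\}\,ds\xrightarrow{\mathcal L}N\Big(0,\ \sigma^2\int v^2\Big),\tag{3.2}$$

*and $\int v_T(s)^2\operatorname{sgn}Z(s)\,ds\to0$ in probability.*

**Proof.** *Locality.* By (2.1), outside an event of probability at most $4e^{-R^3/16}$ we have

$$-R<V(-R/2)<0<V(R/2)<R.$$

In that case $Z(0)$ is unchanged if, in its definition, we restrict $a$ to $[-R/2,R/2]$ and maximize over $[-R,R]$ only. Call the restricted version $Z_R(0)$, with the convention $\inf\emptyset=R/2$, and define $Z_R(s)$ by translation.

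Then $|Z_R(s)|\le R$, and $Z_R(s)$ depends only on the increments of $W$ on $[s-R,s+R]$. By Hölder's inequality, $Z(s)-Z_R(s)$ has $L_2$-norm $O(e^{-R})$. The variable $V(a)-a$ is approximated in the same way, by maximizing over $[a-R,a+R]$. Taking $R=|r|/2$ shows that the covariances at lag $r$ of $|Z|$, of $\operatorname{sgn}Z$ and of $|V(a)-a|$ are all $O(e^{-|r|/2})$.

*The variance.* Let $c$ be the covariance function of $|Z|$. The integral in (3.2) has variance

$$\int c(r)\int v(y)v(y+r/T)\,dy\,dr.$$

This is at most $\int|c|\int v^2$, and it tends to $\int c\int v^2$.

To identify $\int c$, consider the set of points $(a,s)$ with $s$ between $a$ and $V(a)$. Its section at fixed $a$ has length $|V(a)-a|$, and its section at fixed $s$ has length $|Z(s)|/2$. The parts with $a\in[0,T]$ and with $s\in[0,T]$ differ only in points for which $b=0$ or $b=T$ lies between $a$ and $s$. Since $V$ is monotone, these points lie in a rectangle with sides $|V(b)-b|$ and $|Z(b)|/2$. Hence

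$$\int_0^T|Z(s)|\,ds-2\int_0^T|V(a)-a|\,da$$

is bounded in $L_2$. Dividing the variances of the two terms by $T$ and letting $T\to\infty$ gives $\int c=\sigma^2$.

*The limits.* By the variance bound above, and because $|\operatorname{sgn}Z|\le1$, truncation reduces both assertions to the case of bounded $v$. Then $\int v_T^2\operatorname{sgn}Z$ has mean zero by symmetry, and variance $O(\int v_T^4)=O(1/T)$. This proves the second assertion.

In (3.2), replace $Z$ by $Z_R$ with $R=\log T$. The error has $L_2$-norm $O(T^{1/2}e^{-R})\to0$. The joint cumulant of $|Z_R(s_1)|,\dots,|Z_R(s_k)|$ is $O(R^k)$. It vanishes unless all the $s_i$ are within $2kR$ of $s_1$, since otherwise the variables split into two independent groups. For $k\ge3$, the $k$th cumulant of the integral is therefore $O(T^{1-k/2}R^{2k-1})\to0$. The method of moments gives (3.2). $\square$

**Proof of Theorem 3.1.** Put $T=n^{1/3}$. Define $v_T(\phi(t))=\sqrt{f(t)h(t)}$ for $t\in I$, and $v_T=0$ outside $\phi(I)$. Since $Th$ and $\phi/T$ do not depend on $n$, we have $v_T(s)=T^{-1/2}v(s/T)$ for a fixed function $v$. With $s=\phi(t)$, relation (2.5) gives

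$$v_T\,ds=\sqrt n\,\lambda\,dt,\qquad v_T^2\,ds=f\,dt.\tag{3.3}$$

In particular $v$ is integrable and $\int v^2=\int_If$. By Theorem 2.1,

$$|\kappa|\sqrt n\,S_I=\int_I|\sqrt n(\kappa f_n-f)-\xi f|\,dt=\int v_T\,|Z-\xi v_T|\,ds+o_p(1).$$

To remove $\xi$, apply the inequality

$$\big||z-y|-|z|+y\operatorname{sgn}z\big|\le2|y|\,1\{|z|\le|y|\}$$

with $z=Z(s)$ and $y=\xi v_T(s)$. The linear term $\xi\int v_T^2\operatorname{sgn}Z$ is $o_p(1)$ by Lemma 3.1. On the event $|\xi|\le K$, the remainder is at most $2K\int v_T^2\,1\{|Z|\le Kv_T\}$. This bound has expectation

$$2K\int v(y)^2\,P\{|Z(0)|\le KT^{-1/2}v(y)\}\,dy,$$

which tends to zero because $P\{Z(0)=0\}=0$. Since $K$ is arbitrary,

$$|\kappa|\sqrt n\,S_I=\int v_T|Z|\,ds+o_p(1).$$

Lemma 3.1 and (3.3) now give (3.1) with $|\kappa|S_I$ in place of $S_I$. In particular $S_I=o_p(1)$, so dropping the factor $|\kappa|$ changes the left-hand side by at most $|\xi|S_I=o_p(1)$. For $I=(0,B)$, relation (3.1) is (1.1). $\square$

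**Remark 3.1.** The second identity in (3.3) explains why the limiting variance does not depend on $f$: in the new time, the squared weight has total mass $\int f=1$.

**Remark 3.2.** The proof in Durot (2007) first transfers the integral to the inverse of $f_n$. It then approximates the inverse in several stages by a nonstationary family of maximizers, and ends with an argument with big and small blocks. Here the single comparison (2.11) replaces these stages. The centering and the variance are then read off from stationarity.

The introduction and later removal of $\xi$ follow Groeneboom, Hooghiemstra & Lopuhaä (1999) and Durot (2007). The cumulant argument is the usual one for locally dependent variables; see Janson (1988).

## 4. THE ROLE OF THE END POINTS

Condition (E) is needed only for the value of the centering constant.

**THEOREM 4.1.** *Under (A) alone,*

$$\sqrt n\,\{\|f_n-f\|_1-E\|f_n-f\|_1\}\xrightarrow{\mathcal L}N(0,\sigma^2).$$

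**Proof.** We use the inequality of Efron & Stein (1981), as Devroye (1987) did for other $L_1$-errors. It states that $\operatorname{Var}S\le nE(S-S')^2$ if $S$ is a square integrable symmetric function of the sample and $S'$ is a function of $X_2,\dots,X_n$.

Let $G_n=F_n-n^{-1}1_{[X_1,\infty)}$, with least concave majorant $\hat G_n$ and left derivative $g_n$. The chord argument in Step 1 of Section 2 gives

$$f_n(t)=\min_{u<t}\max_{w\ge t}\frac{F_n(w)-F_n(u)}{w-u},$$

and likewise for $g_n$. Hence $f_n\ge g_n$, and $H=\hat F_n-\hat G_n$ is nondecreasing from $0$ to $1/n$. Taking $S'=\int_J|g_n-f|$, we get for every Borel set $J$

$$n\operatorname{Var}S_J\le n^2E\Big(\int_JdH\Big)^2\le P\Big\{\int_JdH>0\Big\}.\tag{4.1}$$

Let $I=[\varepsilon,B-\varepsilon]$, with $\varepsilon<B/4$. The variables in (3.1) are tight, and by (4.1) their variances are at most $1$. They are therefore bounded in $L_2$, and their means tend to zero. Thus

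$$\sqrt n(S_I-ES_I)\xrightarrow{\mathcal L}N\Big(0,\ \sigma^2\int_If\Big).$$

Now let $J=[0,B]\setminus I$. At a vertex of $\hat F_n$ to the left of $X_1$ we have $\hat F_n=G_n\le\hat G_n$, so $H=0$. At a vertex of $\hat G_n$ to the right of $X_1$ we have $\hat G_n+1/n=F_n\le\hat F_n$, so $H=1/n$.

Both majorants converge uniformly to the strictly concave function $F$. With probability tending to one, they therefore have vertices in $(\varepsilon,2\varepsilon)$ and in $(B-2\varepsilon,B-\varepsilon)$. In that case $\int_JdH=0$ unless $d(X_1)\le2\varepsilon$. By (4.1),

$$\limsup_{n\to\infty}\ n\operatorname{Var}S_J\le4\varepsilon f(0+).$$

Letting $\varepsilon\downarrow0$ completes the proof. $\square$

**THEOREM 4.2.** *There is a density $f$ on $[0,1]$, bounded away from zero and satisfying (A), for which*

$$T_n(f)=\sqrt n\,\|f_n-f\|_1-n^{1/6}C(f)$$

*is not bounded in probability. In particular, (1.1) fails for this $f$.*

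The reason is that, where $f'$ is small, $C(f)$ reacts to oscillations of $f'$ that the sample cannot detect.

**Proof.** Let $\mathcal D$ be the set of positive densities $f\in C^2[0,1]$ with $f'\le0$ and $f'(0)=f''(0)=0$. It is a relatively open subset of a closed subset of $C^2[0,1]$, and hence a Baire space. The members with $f'<0$ on $(0,1)$ satisfy (A) and form a $G_\delta$ set. This set is dense, as one sees by mixing with the density $\frac98-\frac12t^3$.

By Fatou's lemma, the sets

$$\mathcal A_k=\{f\in\mathcal D:\ P_f\{|T_n(f)|>k\}\le\tfrac14\text{ for all }n\},\qquad k=1,2,\dots,$$

are closed. By Baire's theorem it suffices to show that each has empty interior.

The densities that are constant near $0$ are dense in $\mathcal D$. To see this, multiply $f'$ by $\psi(t/\eta)$, where $\psi$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Choose the constant of integration to give mass one. Because $f'(0)=f''(0)=0$, the result tends to $f$ in $C^2$ as $\eta\downarrow0$.

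So let $f\in\mathcal D$ be constant on $[0,\eta]$. Let $\chi\ge0$ be a smooth nonzero function with compact support in $(0,\eta)$. Define $p_j$ and $q_j$, each of mass one, by

$$p_j'(t)=f'(t)-j^{-2}\chi(t),\qquad q_j'(t)=f'(t)-j^{-2}\chi(t)(1+\cos jt).$$

Both belong to $\mathcal D$ for large $j$, and both tend to $f$ in $C^2$. Integration by parts gives $\sup|p_j-q_j|=O(j^{-3})$. On the other hand,

$$j^{2/3}\{C(p_j)-C(q_j)\}\to2E|V(0)|\,(1-\mu)\int(\tfrac12\chi f)^{1/3}>0.$$

Here $\mu$ is the mean of $(1+\cos t)^{1/3}$ over a period, and $\mu<1$ by Jensen's inequality.

Take $n=j^5$. Then, uniformly over all samples,

$$|T_n(p_j)-T_n(q_j)|\ge n^{1/6}|C(p_j)-C(q_j)|-\sqrt n\,\|p_j-q_j\|_1\to\infty.$$

So the events $\{|T_n(p_j)|\le k\}$ and $\{|T_n(q_j)|\le k\}$ are disjoint for large $j$.

The Hellinger distance between $p_j$ and $q_j$ is $O(j^{-3})$. The total variation distance between the two laws of the sample is therefore $O(\sqrt n\,j^{-3})\to0$. Hence the two disjoint events cannot both have probability at least $\frac34$ under their respective laws. For large $j$, one of $p_j$ and $q_j$ thus lies outside $\mathcal A_k$, so $f$ is not an interior point of $\mathcal A_k$. Since such $f$ are dense, $\mathcal A_k$ has empty interior. $\square$
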